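# Sharp Tuning Thresholds for a Monocular Visual-Inertial Observer without Uniform Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The visual-inertial observer of Boughellaba, Tayebi, Forbes and Berkane is almost globally stable for every bounded, uniformly positive definite Riccati tuning, provided each monocular bearing is persistently exciting. We determine how much of this guarantee survives without excitation. We keep the noise-free, bias-free model with a fixed list of landmarks, and assume only that the bearings in view stay uniformly away from being all parallel. Suppose that the process weight is block diagonal and that its landmark block has eigenvalues in $[q,\kappa q]$. The landmark, velocity and gravity errors then have polynomial growth exponents at most $\alpha_\kappa$, $\alpha_\kappa-1/5$ and $\alpha_\kappa-2/5$, where $\alpha_\kappa=1/2-\sqrt\kappa/(\kappa+1)$. These exponents cannot be improved. For two or more collinear landmarks sharing any constant weight of condition number $\kappa$, we construct a smooth bounded motion that attains all three for almost every initial error. Hence the velocity estimate converges without excitation when $\kappa<9$, and the gravity estimate when $\kappa<49+20\sqrt6\approx98$. Above each threshold, the corresponding error can be unbounded.

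## I. Introduction

A vehicle carrying one camera and an inertial measurement unit (IMU) learns the distance to a landmark only by moving across the line of sight. Convergence proofs for monocular visual-inertial odometry (VIO) therefore usually require such motion to continue forever. Real vehicles hover, creep and pause, and they still need their velocity and tilt while doing so.

Boughellaba, Tayebi, Forbes and Berkane [1] treat gravity as an additional state, which makes the translational error dynamics exactly linear. A Riccati gain stabilizes these dynamics, and the gravity estimate drives an attitude filter. The cascade is almost globally asymptotically stable under uniform observability, which holds when every bearing is persistently exciting. In that result the Riccati weights are arbitrary, as long as they are bounded and uniformly positive definite.

In this work, we ask how far the excitation hypothesis can be removed while leaving the observer unchanged. The answer depends on the eigenvalue ratio $\kappa$ of the process weight assigned to the landmarks. For block-diagonal weights and uniformly nonparallel bearings, we prove polynomial error bounds with no excitation at all. We then construct bounded motions, around two or more collinear landmarks, that attain the exponents. This gives the thresholds $\kappa=9$ for velocity and $\kappa=49+20\sqrt6$ for gravity and tilt.

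For example, the landmark weight $q_\ell I_3$ used in [1] gives a gravity error of order $t^{-2/5+\varepsilon}$ for every $\varepsilon>0$. If it is replaced by $q_\ell\operatorname{diag}(1,1,100)$, there is a noise-free motion around two landmarks on which the tilt error has limit superior at least $90^\circ$.

## II. Related Work

### A. Riccati observers for VIO

Hamel and Samson [2] related persistent excitation of bearings to the uniform observability needed by Riccati observers. Wang and Tayebi [3] estimated body-frame velocity, gravity and landmark positions in this way, and [1] placed such an estimator in a geometric VIO observer. Abi *et al.* [4] and Bouazza *et al.* [5] later removed the landmark states by using bearing derivatives.

The closest sharpness result we know is in [5], which gives a necessary and sufficient excitation condition for uniform observability of its reduced model. The convergence theorems of [1] and [3]–[5] all rely on uniform observability. Hovering destroys this property because depths become unobservable; see [6] for an analysis of that maneuver. Our results describe the errors after uniform observability is lost.

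### B. Riccati stability and weighted estimates

Classical stability proofs bound the Riccati solution above and below [7], [8]. In our setting that solution can be unbounded. We use instead the least-squares interpretation of the Kalman–Bucy filter [9], and estimate the minimizing trajectory with a power of time as a weight.

This method is borrowed from elliptic regularity. Meyers [10] treated rough coefficients as a perturbation of a multiple of the identity, and De Giorgi [11] constructed elliptic systems with unbounded solutions. Koshelev [12] used power weights to obtain sharp regularity conditions on the spread of the eigenvalues. We are not aware of an earlier use of these ideas for VIO, or of earlier versions of the exponents and thresholds obtained here.

Section III recalls the observer, and Section IV states the assumptions. Section V presents the results, and Section VI concludes. The longer proofs are in the appendices.

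## III. Preliminaries

### A. Notations

The Euclidean norm is $|\cdot|$, and $\pi(z)=I_3-zz^\top/|z|^2$. A vector $e\in\mathbb R^{6+3n}$ has three-dimensional blocks $(e_v,e_g,e_1,\dots,e_n)$. We write

$$e_L=(e_1,\dots,e_n),\qquad \bar e=\frac1n\sum_i e_i,\qquad s[e]=(e_1-\bar e,\dots,e_n-\bar e).$$

The *growth exponent* of a function $f$ is

$$\operatorname{ex}(f)=\limsup_{t\to\infty}\frac{\log|f(t)|}{\log t}.$$

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

### B. The observer and its error dynamics

The vehicle has attitude $R$, position $p$ and velocity $v$, and $g$ is gravity. It observes static landmarks $p_1,\dots,p_n$ from the camera center $o=p+Rp_c$. Set $\Pi_i=\pi(p_i-o)$. We also allow a landmark to leave the view while remaining in the state, in which case its innovation is omitted and $\Pi_i=0$. All coefficients are piecewise continuous.

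With hats denoting estimates and $\tilde R=R\hat R^\top$, define

$$x_v=v-\tilde R\hat v,\qquad x_g=g-\tilde R\hat g,\qquad x_i=(p-p_i)-\tilde R(\hat p-\hat p_i).$$

These are the translational errors of [1], expressed in the inertial frame. Let $\mathbf C$, $\mathbf P$, $\mathbf V$ and $\mathbf Q$ be the output matrix, Riccati solution, process weight and measurement weight of [1]. With $\mathbf R=I_{n+2}\otimes R$, put

$$P=\mathbf R\mathbf P\mathbf R^\top,\qquad V=\mathbf R\mathbf V\mathbf R^\top,\qquad W=\mathbf R\mathbf C^\top\mathbf Q^{-1}\mathbf C\mathbf R^\top .$$

This change of frame cancels the angular velocity, and the translational subsystem of [1] becomes

$$\dot x=(A-PW)x,\qquad \dot P=AP+PA^\top-PWP+V,\qquad P(0)=P_0\succ0, \tag{1}$$

where $Ae=(e_g,0,e_v,\dots,e_v)$. When $\mathbf Q$ is bounded and uniformly positive definite,

$$c\sum_i|\Pi_ie_i|^2\le e^\top We\le C\sum_i|\Pi_ie_i|^2. \tag{2}$$

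The reduced attitude error $\gamma=\tilde Rg/|g|$ obeys

$$\dot\gamma=k_R|g|\,\pi(\gamma)(g-x_g),\qquad k_R>0. \tag{3}$$

The *tilt error* is the angle between $\gamma$ and $g$.

Lemma 1 and Theorem 1 of [1] give almost global asymptotic stability of $(\gamma,x)=(g/|g|,0)$ if there are $\delta^*,\mu^*>0$ such that

$$\frac1{\delta^*}\int_t^{t+\delta^*}\Pi_i(\tau)\,d\tau\succeq\mu^*I_3\qquad\text{for all } i \text{ and all } t\ge0. \tag{4}$$

### C. Variational form

A *trajectory* on $[0,T]$ is an absolutely continuous map $e:[0,T]\to\mathbb R^{6+3n}$ with square-integrable derivative. For trajectories $e$ and $d$, define

$$\ell(e,d)=(\dot e-Ae)^\top V^{-1}(\dot d-Ad)+e^\top Wd,\qquad \ell(e)=\ell(e,e),$$

$$B_T(e,d)=e(0)^\top P_0^{-1}d(0)+\int_0^T\ell(e,d)\,dt,$$

$$\|e\|_\beta^2=|e(0)|^2+\int_0^T(1+t)^\beta\ell(e)\,dt .$$

For every solution $x$ of (1) and every $T>0$, there is a trajectory $\xi$ such that

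$$\xi(T)=x(T),\qquad B_T(\xi,d)=x(0)^\top P_0^{-1}d(0)\quad\text{for all trajectories } d. \tag{5}$$

To verify this standard fact, solve

$$\dot\xi=A\xi+V\lambda,\qquad \dot\lambda=W\xi-A^\top\lambda$$

backward from $(\xi,\lambda)(T)=(x(T),0)$. Differentiation shows that $\xi-P\lambda$ satisfies the first equation of (1), so it equals $x$. In particular, $\lambda(0)=P_0^{-1}(\xi(0)-x(0))$. Integrating $\frac{d}{dt}(\lambda^\top d)=\ell(\xi,d)$ now gives (5).

## IV. Problem Statement

### A. Tunings and motions

**Assumption 1.** The weights $\mathbf Q(t)$ and $\mathbf V(t)$ are continuous, symmetric, bounded and uniformly positive definite functions of time. Moreover, $\mathbf V=\operatorname{diag}(\mathbf V_0,\mathbf V_L)$, where $\mathbf V_0$ is $6\times6$ and, for constants $q>0$ and $\kappa\ge1$,

$$qI_{3n}\preceq\mathbf V_L(t)\preceq\kappa qI_{3n}\qquad\text{for all }t.$$

The corresponding blocks $V_0$ and $V_L$ of $V$ satisfy the same bounds. The simulations and experiments of [1] use $\kappa=1$.

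**Assumption 2.** There is $\mu>0$ such that $\sum_i\Pi_i(t)\succeq\mu I_3$ for all $t$.

**Remark 1.** Assumption 2 requires no motion. It holds whenever two lines of sight meet at an angle bounded away from zero. It also holds on every bounded motion that keeps three noncollinear landmarks in view. Indeed, for a unit vector $z$, the quantity $|p_i-o|^2z^\top\Pi_iz$ is the squared distance from $p_i$ to the line $o+\mathbb Rz$. For three noncollinear points, the sum of these squared distances has a positive minimum over all lines.

### B. Objective

We seek the largest possible growth exponents of $x_L$, $x_v$ and $x_g$ when (4) is replaced by Assumption 2. They will be expressed through

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \alpha_\kappa=\frac12-\frac{\sqrt\kappa}{\kappa+1}\in\Big[0,\frac12\Big).$$

These numbers satisfy

$$1-2\alpha_\kappa=\sqrt{1-\rho^2},\qquad \alpha_\kappa(1-\alpha_\kappa)=\rho^2/4. \tag{6}$$

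## V. Error Bounds and Their Sharpness

One estimate underlies both the bounds and the examples. It controls the end point of a trajectory that nearly solves the homogeneous version of (5).

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $0<\beta<1-2\alpha_\kappa$. There are constants $C$ and $T_0$ with the following property. If $T\ge T_0$ and a trajectory $e$ satisfies $|B_T(e,d)|\le\eta\|d\|_{-\beta}$ for all trajectories $d$, then*

$$|e_L(T)|+T^{1/5}|e_v(T)|+T^{2/5}|e_g(T)|\le C\eta\,T^{(1-\beta)/2}. \tag{7}$$

*The constants depend only on $\beta$, $n$, $\mu$, the bounds in Assumption 1, and bounds on $P_0$ and $P_0^{-1}$. The conclusion holds for every $\beta\in(0,1)$ if, in addition, $V_L^{-1}s[e]=m's[e]$ on $[0,T]$ for a constant $m'\in[1/(\kappa q),1/q]$.*

*Proof sketch.* We test $e$ against $(t+\tau)^\beta e$, after correcting the velocity block to cancel the common motion of the landmarks. Up to a total derivative, the landmark terms are bounded below by a quadratic form that is positive definite exactly when $\beta^2+\rho^2<1$. Assumption 2 makes the remaining terms small for large $\tau$. This bounds $\|e\|_\beta$, and a Taylor expansion over the last $T^{1/5}$ time units gives (7). Appendix A contains the details. ∎

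**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\alpha>\alpha_\kappa$ there is a constant $C$ such that, for all $t\ge0$ and all $x(0)$,*

$$|x_L(t)|+(1+t)^{1/5}|x_v(t)|+(1+t)^{2/5}|x_g(t)|\le C(1+t)^\alpha|x(0)|.$$

*The constant depends on the motion and the landmark positions only through $\mu$.*

*Proof.* It suffices to treat $\alpha<1/2$. For $t\ge T_0$, apply Lemma 1 to the trajectory $\xi$ of (5), with $T=t$, $\beta=1-2\alpha$ and $\eta=|P_0^{-1}x(0)|$. On $[0,T_0]$, the matrix $P$ is bounded by the Riccati solution with $W=0$, so Gronwall's inequality gives $|x(t)|\le C|x(0)|$. ∎

The next theorem shows that none of the three exponents can be lowered. It applies to every constant weight that is shared by the landmarks.

**Theorem 2.** *Consider $n\ge2$ distinct collinear landmarks. Let Assumption 1 hold with $\mathbf V_L=I_n\otimes V_\ell$, where $V_\ell$ is a constant positive definite $3\times3$ matrix of condition number $\kappa$. For every $\mathbf P(0)\succ0$ there is a smooth motion with the following properties.*

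1. *Its position, velocity, acceleration and angular velocity are bounded. All landmarks remain in view, and Assumption 2 holds.*
2. *It satisfies the inequality in (4), with fixed $\delta^*$ and $\mu^*$, on arbitrarily long time intervals.*
3. *For almost every $x(0)$,*

$$\operatorname{ex}(x_L)=\alpha_\kappa,\qquad \operatorname{ex}(x_v)=\alpha_\kappa-\tfrac15,\qquad \operatorname{ex}(x_g)=\alpha_\kappa-\tfrac25 .$$

*Proof sketch.* For a long time $T$, the camera circles the line of landmarks at the decreasing angular rate $\rho/(2(t+t_0))$. We exhibit a trajectory that produces no innovation, grows like $t^{\alpha_\kappa}$, and nearly satisfies (5). During a final interval slightly longer than $T^{1/5}$, the camera approaches the line. This converts the landmark error into velocity and gravity errors. Lemma 1 shows that the actual error is close to this trajectory at the end of the segment. Joining longer and longer segments gives the motion. Appendix B contains the details. ∎

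The growth has a geometric explanation. As the camera circles, the observer turns the landmark errors to keep them along the lines of sight. An anisotropic weight does this by an oblique projection, which can lengthen the errors at first order in the angular rate. The parallax gained by turning shortens them only at second order. The rate used in the construction maximizes the net growth.

The worst-case exponents for several values of $\kappa$ are as follows.

| $\kappa$ | Landmarks | Velocity | Gravity |
|---|---|---|---|
| $1$ | $0$ | $-1/5$ | $-2/5$ |
| $4$ | $1/10$ | $-1/10$ | $-3/10$ |
| $9$ | $1/5$ | $0$ | $-1/5$ |
| $49+20\sqrt6$ | $2/5$ | $1/5$ | $0$ |
| $\to\infty$ | $1/2$ | $3/10$ | $1/10$ |

**Corollary 1.** *Let $\kappa_g=49+20\sqrt6$.*

1. *Under Assumptions 1 and 2, $x_v\to0$ if $\kappa<9$, and $x_g\to0$ if $\kappa<\kappa_g$. In the latter case, for each $x(0)$, the tilt error tends to zero for all but at most one $\gamma(0)$.*
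2. *On the motion of Theorem 2 and for almost every $x(0)$, the error $x_v$ is unbounded if $\kappa>9$, and $x_g$ is unbounded if $\kappa>\kappa_g$.*
3. *Consider two distinct landmarks at the same height, with $\mathbf Q=q_yI_6$ and $\mathbf V=\operatorname{diag}(q_vI_3,q_gI_3,V_\ell,V_\ell)$ constant and positive definite. Suppose that $V_\ell$ has condition number $\kappa>\kappa_g$. Then the motion of Theorem 2 can be chosen so that the tilt error has limit superior at least $90^\circ$, for almost every $x(0)$, every $\gamma(0)$ and every $k_R>0$.*

*Proof sketch.* The equations $\alpha_\kappa=1/5$ and $\alpha_\kappa=2/5$ give the two thresholds. The statements about tilt follow from (3). In the last case, a reflection symmetry shows that the unbounded part of $x_g$ is horizontal. Appendix C contains the details. ∎

**Remark 2.** The divergence is not caused by a lack of information. The intervals in item 2 of Theorem 2 are pieces of a circular motion that is uniformly observable by [1, Lemma 1]. The measurements on each sufficiently long piece therefore determine the body-frame velocity, gravity and landmark positions exactly.

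**Remark 3.** If only landmarks 1 and 2 are in view, then $(x_v,x_g,x_1,x_2)$ and the corresponding block of $P$ satisfy (1) with $n=2$. The example thus embeds in any scene whose other landmarks may be out of view. We do not determine the worst case for a prescribed noncollinear scene that stays entirely in view.

## VI. Conclusions

For block-diagonal weights and uniformly nonparallel bearings, the observer of [1] needs no persistent excitation to recover velocity when $\kappa<9$, or to recover tilt almost globally when $\kappa<49+20\sqrt6$. Bounded motions around two landmarks show that neither number can be increased. Among constant weights shared by the landmarks, the isotropic choice of [1] gives the best worst-case exponents.

The results concern the continuous-time, noise-free, bias-free observer with a fixed list of landmarks. The examples are asymptotic and involve very long times, so they limit what can be guaranteed but do not predict failures on short flights. Convergence exactly at the two thresholds remains open.

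## Appendix A. Proof of Lemma 1

Write $u=\dot e-Ae$, $u_0=(u_v,u_g)$ and $s=s[e]$. Then $|u|^2\le C\ell(e)$ and $\dot s=s[u]$. Since the blocks of $s$ sum to zero, $s^\top\dot s=s^\top u_L$.

**Step 1: An estimate on time windows.** Assumption 2 and (2) give

$$\mu|\bar e|^2\le\sum_i|\Pi_i\bar e|^2\le C\big(\ell(e)+|s|^2\big). \tag{8}$$

Let $J\subset[0,T]$ be an interval of length $L\ge1$, and put

$$M=\min_J|s|^2+L^5\int_J\ell(e).$$

By the Cauchy–Schwarz inequality, $\max_J|s|^2\le CM$. By (8), the mean of $|\bar e|^2$ over $J$ is then at most $CM$.

For $t,t'\in J$, integrating $\dot{\bar e}=e_v+\bar u$, $\dot e_v=e_g+u_v$ and $\dot e_g=u_g$ gives

$$\Big|\bar e(t')-\bar e(t)-(t'-t)e_v(t)-\tfrac12(t'-t)^2e_g(t)\Big|^2\le CL^5\int_J\ell(e).$$

The quadratic polynomial in $t'$ subtracted from $\bar e(t')$ therefore has mean square at most $CM$ on $J$. Rescale $J$ to unit length and use the equivalence of norms on quadratic polynomials. This yields

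$$|e_L(t)|^2+L^2|e_v(t)|^2+L^4|e_g(t)|^2\le C\Big(\min_J|s|^2+L^5\int_J\ell(e)\Big),\qquad t\in J. \tag{9}$$

**Step 2: The test trajectory.** Let $L\ge1$ be a constant, to be fixed in Step 4. Until then, $c$ and $C$ do not depend on $L$. Put

$$\tau=L^3,\qquad \theta=t+\tau,\qquad y=s/\theta,\qquad w=u_L+\beta y,$$

and choose

$$d=\theta^\beta\big(e_v+\beta\bar e/\theta,\ e_g,\ e_L\big).$$

Direct differentiation gives

$$\dot d-Ad=\theta^\beta(u_0+\Delta,\ w),\qquad \Delta=\frac\beta\theta\Big(2e_v+\bar u+\frac{\beta-1}{\theta}\bar e,\ \ e_g\Big). \tag{10}$$

Since $W$ acts only on the landmark blocks,

$$\ell(e,d)=\theta^\beta\Big[u_0^\top V_0^{-1}(u_0+\Delta)+u_L^\top V_L^{-1}w+e^\top We\Big]. \tag{11}$$

**Step 3: The landmark term.** Let $N=2u_L^\top y-(1-\beta)|y|^2$. Then

$$\theta^\beta N=\frac{d}{dt}\big(\theta^{\beta-1}|s|^2\big).$$

Expanding $w=u_L+\beta y$ verifies the identity

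$$u_L^\top w=\frac{1+\beta}2|u_L|^2+\frac{1-\beta}2|w|^2+\frac{\beta^2}2N. \tag{12}$$

Set $m=(\kappa+1)/(2\kappa q)$. By Assumption 1, $V_L^{-1}-mI$ has operator norm at most $m\rho$. Hence

$$u_L^\top V_L^{-1}w\ge m\Big[\frac{1+\beta}2|u_L|^2+\frac{1-\beta}2|w|^2-\rho|u_L||w|\Big]+\frac{m\beta^2}2N.$$

By (6), $\rho^2<1-\beta^2$, so the bracket is a positive definite form in $(|u_L|,|w|)$. Since $y=(w-u_L)/\beta$, we obtain

$$u_L^\top V_L^{-1}w\ge c\big(|u_L|^2+|y|^2\big)+\frac{m\beta^2}2N. \tag{13}$$

This is the only place where $\beta<1-2\alpha_\kappa$ is needed rather than $\beta<1$. Under the additional hypothesis at the end of the lemma, apply (12) in the inner product defined by $V_L^{-1}$. Its last term becomes $m'\beta^2N/2$. Thus (13) holds for every $\beta\in(0,1)$, with $m'$ in place of $m$, and the rest of the proof is unchanged.

Combining (11) and (13) with Young's inequality gives

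$$\ell(e,d)\ge\theta^\beta\Big[c\big(\ell(e)+|y|^2\big)-C|\Delta|^2\Big]+\frac{m\beta^2}2\frac d{dt}\big(\theta^{\beta-1}|s|^2\big). \tag{14}$$

**Step 4: Absorbing the remainder.** For $T\ge L$, partition $[0,T]$ into intervals $J$ with lengths between $L$ and $2L$. On each of them, (9) implies

$$\int_J\big(|e_v|^2+|e_g|^2\big)\le C\Big(L^{-2}\int_J|s|^2+L^4\int_J\ell(e)\Big).$$

On $J$, the function $\theta$ is at least $L^3$ and varies by a factor of at most 3. Use (8) for the term $\bar e$ in $\Delta$, and $|\bar u|^2\le C\ell(e)$ for the term $\bar u$. Summing over the intervals gives

$$\int_0^T\theta^\beta|\Delta|^2\le CL^{-2}\int_0^T\theta^\beta\big(\ell(e)+|y|^2\big). \tag{15}$$

The total derivative in (14) integrates to at least $-C\tau^{\beta-1}|e(0)|^2$, while

$$e(0)^\top P_0^{-1}d(0)\ge\tau^\beta(c-C/\tau)|e(0)|^2.$$

We can therefore fix $L$ so large that

$$B_T(e,d)\ge cE^2,\qquad E^2=|e(0)|^2+\int_0^T\theta^\beta\big(\ell(e)+|y|^2\big).$$

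With $L$ fixed, $\theta$ is comparable to $1+t$. Equations (10) and (15) then give $\|d\|_{-\beta}\le CE$. The hypothesis of the lemma yields $cE^2\le C\eta E$, and so $\|e\|_\beta\le E\le C\eta$.

**Step 5: The end point.** Since $\beta<1$, the Cauchy–Schwarz inequality gives

$$|s(T)|^2\le CT^{1-\beta}\|e\|_\beta^2.$$

For large $T$, the interval $J=[T-T^{1/5},T]$ lies in $[T/2,T]$, so $\int_J\ell(e)\le CT^{-\beta}\|e\|_\beta^2$. Applying (9) on this interval proves (7). ∎

## Appendix B. Proof of Theorem 2

Write $\alpha=\alpha_\kappa$. Let $q$ be the smallest eigenvalue of $V_\ell$, and let $m=(\kappa+1)/(2\kappa q)$.

**Step 1: A family of motions.** Place the origin on the line of landmarks so that $p_i=z_ia$, with $|a|=1$ and every $z_i\ne0$. Let $(f_1(\psi),f_2(\psi),a)$ be a right-handed orthonormal frame rotated through the angle $\psi$ about $a$. Thus $df_1/d\psi=f_2$ and $df_2/d\psi=-f_1$.

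Given functions $\psi(t)$ and $h(t)\in[1/2,2]$, put the camera center at

$$o=f_1(\psi)/h,$$

and let the body rotate with this frame. Orient the body so that eigenvectors of $V_\ell$ for its largest and smallest eigenvalues lie along $f_1+f_2$ and $f_1-f_2$, respectively. Then $a$ is an eigenvector of $RV_\ell R^\top$ with a constant eigenvalue. On the plane with basis $(f_1,f_2)$,

$$(RV_\ell R^\top)^{-1}=m\begin{bmatrix}1&-\rho\\-\rho&1\end{bmatrix}. \tag{16}$$

Two distinct landmarks have nonparallel bearings from every such camera position. By compactness, all these motions satisfy Assumption 2 with a common $\mu$. Every bearing is orthogonal to $f_2$, so every trajectory $d$ satisfies

$$|f_2^\top d_i|^2\le|\Pi_id_i|^2\le C\ell(d). \tag{17}$$

**Step 2: One segment and a trial trajectory.** Fix $0<\delta<\min\{1/6,1-2\alpha\}$. For large $T$, set

$$\beta=1-2\alpha-\delta,\qquad t_0=T^{6\delta},\qquad L=T^{1/5+\delta},$$

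$$\theta=t+t_0,\qquad \sigma=\frac{\theta}{T+t_0},\qquad \sigma_0=\sigma(0).$$

In Steps 2–4, constants may depend on $\delta$ and on bounds for $P_0$ and $P_0^{-1}$, but not on $T$.

Let $H(z)=\exp(-1/(1+z))$ for $z>-1$, and $H(z)=0$ otherwise. This function is smooth, and $H'(0)$ and $H''(0)$ are nonzero. On $[0,T]$, use the motion

$$\psi(t)=\psi_0+\frac\rho2\log\frac\theta{t_0},\qquad h(t)=1+H\Big(\frac{t-T}{L}\Big), \tag{18}$$

where $\psi_0$ is arbitrary. Define

$$r=\sigma^\alpha+\frac\alpha{1-\alpha}\sigma^{1-\alpha},$$

and define the trial trajectory $\zeta$ by

$$\zeta_i=\frac{rh}{z_i}(o-p_i)=\frac r{z_i}f_1-rh\,a,\qquad \zeta_v=\dot{\bar\zeta},\qquad \zeta_g=\ddot{\bar\zeta}.$$

Each $\zeta_i$ lies along its line of sight, so $W\zeta=0$. Put $k_i=1/z_i-n^{-1}\sum_j1/z_j$, and note that $\sum_ik_i=0$. The velocity, gravity and $i$-th landmark blocks of $\dot\zeta-A\zeta$ are

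$$0,\qquad \bar\zeta^{(3)},\qquad k_i\frac d{dt}(rf_1).$$

By (16), the vector $\chi=(RV_\ell R^\top)^{-1}\frac d{dt}(rf_1)$ equals

$$\chi=m\Big(\dot r-\frac{\rho^2r}{2\theta}\Big)f_1+m\rho\Big(\frac r{2\theta}-\dot r\Big)f_2.$$

By (6), we have $\ddot r=-\rho^2r/(4\theta^2)$. At $t=T$ we also have $\theta\dot r=2\alpha=\rho^2r/2$. It follows that

$$f_1^\top\dot\chi=m\Big(\ddot r+\frac{\rho^2r}{4\theta^2}\Big)=0,\qquad (f_1^\top\chi)(T)=0. \tag{19}$$

Since $a^\top\chi=0$, the vector $\dot\chi$ is parallel to $f_2$.

For $j\le3$, the $j$-th derivatives of $r$ and $rf_1$ are $O(\sigma^\alpha\theta^{-j})$, because $\sigma\le1$ and $\alpha<1/2$. Therefore

$$|\chi|\le\frac{C\sigma^\alpha}\theta,\qquad |\dot\chi|\le\frac{C\sigma^\alpha}{\theta^2},\qquad |\bar\zeta^{(3)}|\le\frac{C\sigma^\alpha}{\theta^3}+\frac{C}{L^{3}}\mathbf 1_{[T-L,T]}. \tag{20}$$

**Step 3: The residual.** Take $x(0)=\zeta(0)$ and any horizon $T'\in[T-1,T]$. Let $\xi$ satisfy (5) on $[0,T']$, and put $e=\xi-\zeta$.

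For a trajectory $d$, let $D=\sum_ik_id_i$. Since the $k_i$ sum to zero, $\dot D=\sum_ik_i(\dot d_i-d_v)$. Together with (17), this gives

$$|\dot D|^2+|f_2^\top D|^2\le C\ell(d). \tag{21}$$

The initial terms cancel in $B_{T'}(e,d)$, so $B_{T'}(e,d)=-\int_0^{T'}\ell(\zeta,d)$. The landmark part of $\ell(\zeta,d)$ is $\chi^\top\dot D$. Integrate it by parts, using (21) and the fact that $\dot\chi$ is parallel to $f_2$. This yields

$$|B_{T'}(e,d)|\le|\chi^\top D|(0)+|\chi^\top D|(T')+C\int_0^{T'}\big(|\dot\chi|+|\bar\zeta^{(3)}|\big)\ell(d)^{1/2}\,dt. \tag{22}$$

The first term is at most $C\sigma_0^\alpha t_0^{-1}\|d\|_{-\beta}$.

For the integral, note that

$$\int_0^T(1+t)^\beta\sigma^{2\alpha}\theta^{-4}\,dt\le C\sigma_0^{2\alpha}t_0^{\beta-3}\le C\sigma_0^{2\alpha}t_0^{-2}.$$

By (20) and the Cauchy–Schwarz inequality, the integral in (22) is at most

$$C\big(\sigma_0^\alpha t_0^{-1}+T^{\beta/2}L^{-5/2}\big)\|d\|_{-\beta}.$$

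For the terminal term, (21) gives $\sup_{[0,T']}|D|\le CT^{(1+\beta)/2}\|d\|_{-\beta}$. Since $|\dot f_2|\le C/T$ on $[T'-1,T']$, it also gives

$$|f_2^\top D|(T')\le\int_{T'-1}^{T'}\Big(|f_2^\top D|+\Big|\frac d{dt}(f_2^\top D)\Big|\Big)dt\le CT^{\beta/2}\|d\|_{-\beta}.$$

By (19) and (20), at time $T'$ we have $|f_1^\top\chi|\le CT^{-2}$ and $|f_2^\top\chi|\le CT^{-1}$. The terminal term is thus at most $CT^{\beta/2-1}\|d\|_{-\beta}$.

Lemma 1 therefore applies to $e$ with

$$\eta=C\big(\sigma_0^\alpha t_0^{-1}+T^{\beta/2}L^{-5/2}+T^{\beta/2-1}\big).$$

Since $(1-\beta)/2=\alpha+\delta/2$ and $\sigma_0\le t_0/T$,

$$\eta\,T^{(1-\beta)/2}\le C\big(T^{\delta/2}t_0^{\alpha-1}+T^{-5\delta/2}+T^{-1/2}\big)\le CT^{-5\delta/2}.$$

Now $\xi(T')=x(T')$, and $T'$ was arbitrary. We conclude that, throughout $[T-1,T]$,

$$|x_L-\zeta_L|+T^{1/5}|x_v-\zeta_v|+T^{2/5}|x_g-\zeta_g|\le CT^{-5\delta/2}. \tag{23}$$

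**Step 4: Amplification.** The components of $\zeta_1$, $\zeta_v$ and $\zeta_g$ along $a$ are $-rh$ and its first two derivatives. As $T\to\infty$, uniformly on $[T-1,T]$, they are asymptotic to

$$-\frac{1+H(0)}{1-\alpha},\qquad -\frac{H'(0)}{1-\alpha}\,T^{-1/5-\delta},\qquad -\frac{H''(0)}{1-\alpha}\,T^{-2/5-2\delta}.$$

The errors in (23) are of smaller order, so $a^\top x_1$, $a^\top x_v$ and $a^\top x_g$ have the same asymptotics. On the other hand,

$$|x(0)|\le C\sigma_0^\alpha\le CT^{3\delta-\alpha}.$$

Put $\nu_1=\alpha$, $\nu_v=\alpha-1/5$ and $\nu_g=\alpha-2/5$. For $j\in\{1,v,g\}$, the linear functional

$$x(0)\longmapsto\int_{T-1}^Ta^\top x_j\,dt$$

therefore has norm at least $cT^{\nu_j-5\delta}$ for all large $T$.

**Step 5: Joining the segments.** Choose admissible numbers $\delta_k\to0$. Suppose that the motion has been defined up to time $T_{k-1}$. Continue it smoothly within the family of Step 1, so that it performs $k$ revolutions with $h=1$ and $\dot\psi=1$, ending at a time $S$. During these revolutions each bearing sweeps a nondegenerate cone. The inequality in (4) thus holds there with $\delta^*=2\pi$ and a fixed $\mu^*$.

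Use $[S,S+1]$ to join this motion smoothly to a segment (18) with parameters $\delta_k$ and $T$. All joins can be made with uniformly bounded first and second derivatives of $\psi$ and $h$. This gives items 1 and 2.

The matrices $V$ and $W$ are uniformly bounded on the whole family. Hence $P(S+1)$, its inverse, and the inverse of the map $x(0)\mapsto x(S+1)$ are bounded independently of $T$. The time-shifted weights satisfy Assumption 1 with the same bounds, so Step 4 applies from time $S+1$.

Take $T$ so large that, with $T_k=S+1+T$, we have $T_k^{\delta_k}\ge k^2$ and the functionals

$$F_{k,j}(x(0))=\int_{T_k-1}^{T_k}a^\top x_j\,dt,\qquad j\in\{1,v,g\},$$

have norms at least $T_k^{\nu_j-6\delta_k}$.

In any fixed ball, the set where $|F_{k,j}|\le T_k^{-\delta_k}\|F_{k,j}\|$ is a slab of measure $O(k^{-2})$. By the Borel–Cantelli lemma, almost every $x(0)$ satisfies

$$\Big|\int_{T_k-1}^{T_k}a^\top x_j\,dt\Big|\ge T_k^{\nu_j-7\delta_k}\qquad\text{for all large }k. \tag{24}$$

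Thus $\operatorname{ex}(x_j)\ge\nu_j$. Theorem 1 gives the opposite inequalities for $x_L$, $x_v$ and $x_g$, which proves item 3. ∎

## Appendix C. Proof of Corollary 1

The function $\kappa\mapsto\alpha_\kappa$ is strictly increasing on $[1,\infty)$. It equals $1/5$ at $\sqrt\kappa=3$, and $2/5$ at $\sqrt\kappa=5+2\sqrt6$. All statements about $x_v$ and $x_g$ therefore follow from Theorems 1 and 2. It remains to treat the tilt.

**Convergence.** Suppose that $x_g\to0$, and let $z=\gamma^\top g/|g|$. By (3),

$$\dot z=k_R|g|^2(1-z^2)+o(1).$$

For each $\varepsilon\in(0,1)$ and all large $t$, the derivative $\dot z$ has a positive lower bound on $|z|\le1-\varepsilon$. Hence $z$ tends to $1$ or to $-1$.

We finish with the two-solution argument in the proof of [5, Theorem 1]. Two solutions of (3) with the same input satisfy

$$\frac d{dt}|\gamma_1-\gamma_2|^2=-k_R|g|\,(g-x_g)^\top(\gamma_1+\gamma_2)\,|\gamma_1-\gamma_2|^2.$$

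If two distinct solutions both tended to $-g/|g|$, their distance would eventually grow exponentially. This is impossible, so at most one $\gamma(0)$ is exceptional.

**Divergence.** In the setting of item 3, carry out the construction of Appendix B with the origin midway between the landmarks. The axis $a$ is horizontal. Let

$$G=I_3-2aa^\top,\qquad \mathcal Se=(Ge_v,Ge_g,Ge_2,Ge_1),\qquad e^+=\tfrac12(e+\mathcal Se).$$

The reflection $G$ fixes the camera center, exchanges the landmarks and commutes with $RV_\ell R^\top$. The orthogonal involution $\mathcal S$ therefore commutes with $A$, $V$ and $W$. In particular, $\ell(e^+,d)=\ell(e,d^+)$.

Let $\xi$ satisfy (5). Taking $d=\xi$ there gives $|\xi(0)|\le C|x(0)|$. Applying (5) with $d^+$ then gives

$$|B_T(\xi^+,d)|\le C|x(0)|\,|d(0)|\qquad\text{for all }d.$$

Since $\xi_2^+=G\xi_1^+$, both blocks of $s[\xi^+]$ are parallel to $a$. This is an eigenvector of $RV_\ell R^\top$ with a constant eigenvalue. The last assertion of Lemma 1, with $\beta=1/2$, now yields

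$$|\pi(a)x_g(T)|=|\xi_g^+(T)|\le CT^{-3/20}|x(0)|.$$

Put $b=a^\top\gamma$. Since $\pi(a)x_g$ is bounded, (3) gives

$$\dot b=-k_R|g|(1-b^2)\,a^\top x_g+O(1).$$

Suppose that $\limsup|b|<1$. Dividing by $1-b^2$ and integrating shows that $\int_{T_k-1}^{T_k}a^\top x_g\,dt$ is bounded in $k$. For almost every $x(0)$ this contradicts (24), because $\nu_g>0$ when $\kappa>\kappa_g$. Hence $\limsup|a^\top\gamma|=1$. As $a$ is horizontal, the tilt error has limit superior at least $90^\circ$. ∎
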